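# Permutations and Solvable Groups for Learning Linear Languages of Several Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernau and Sempere learn linear languages of one fixed rate in polynomial time by permuting the input. We determine how far this extends to Boolean combinations of languages of finitely many fixed rates, given by automata with $s$ states and learned with queries on words of length $n$. The rates define a group of piecewise linear maps. If this group is solvable of derived length $d\ge1$, a new family of permutations gives learning time $s^{O(\log^d n)}$. For $s=n^2$, the exponent is optimal up to a constant factor. This holds unconditionally for the size of the automata obtained from any permutation. It holds for the time of any learner if subexponentially secure pseudorandom functions exist in $\mathrm{NC}^1$. If the group is not solvable, both lower bounds become $2^{n^{\Omega(1)}}$. We decide explicitly which case applies to each finite set of rates.

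**Keywords:** Linear languages, control sets, query learning, lower bounds, solvable groups.

## 1 Introduction

A linear grammar has *rate* $q/p$ if each of its nonterminating rules writes $p$ letters on the left and $q$ letters on the right. Fernau and Sempere [11, Theorems 13 and 19] turn the languages of such grammars into regular languages by permuting the letters of each word, and then apply Angluin's algorithm [2]. Each rate comes with its own family of permutations. We ask what remains of this method when a target combines several rates, for instance as a union.

We use the following version of query learning.

- The target $L$ is a Boolean combination of a fixed number of languages. Each of them is accepted, after its own known permutation, by a deterministic finite automaton (DFA) with at most $s$ states.
- The learner receives $s$ and a length $n$. It may ask whether a word of length $n$ belongs to $L$.
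- It may also propose a Boolean circuit for $L\cap\Sigma^n$. The teacher either accepts the circuit or returns a word of length $n$ on which it errs.

A learner *runs in time* $T(s,n)$ if, for every target and teacher, it has a proposal accepted within $T(s,n)$ steps with probability at least $2/3$. Our own learner is deterministic.

The closest earlier results are the following.

- Languages of one rate were introduced by Amar and Putzolu [1]. Takada [16] reduced the learning of rate 1, the even linear languages, to that of regular languages. The extensions in [10,11] also use a single order of reading.
- Angluin and Kharitonov [3] showed, under cryptographic assumptions, that unions of unboundedly many DFAs are hard to learn with queries. In our setting, two or three automata will suffice.
- Lower bounds for languages under all partitions of the input positions are a classical topic of communication complexity [12].

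We know of no earlier subexponential learner for two rates, and of no classification of sets of rates.

We will associate a group with the permutations and show that its derived length governs the problem. Theorem 11 gives the upper bound. Theorem 13 gives an unconditional lower bound for all permutations, and Theorem 15 a conditional one for all learners. Theorem 16 computes the derived length for every finite set of rates. For example, under the assumption of Theorem 15, the optimal time for $s=n^2$ is

$$n^{\Theta(\log n)}\text{ for the rates }1,2,\qquad n^{\Theta(\log^2 n)}\text{ for }1,2,4,\qquad 2^{n^{\Theta(1)}}\text{ for }1,2,3.$$

Several tools are borrowed. The group theory rests on work of Bleak [7] and of Bleak, Brough and Hermiller [8]. That small cuts give small decision diagrams goes back to Berman [6]. Bourgain and Yehudayoff [9] obtain graphs with large cuts by discretizing interval maps. Simulating a computation by a DFA on repeated inputs is an idea from [13,15], and using pseudorandom functions against learners goes back to [17].

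## 2 Language and Group Definitions

*Notations:* Logarithms are binary, $s,n\ge2$, and $\Sigma$ is a fixed alphabet. A *PL map* is continuous and consists of finitely many affine pieces with rational coefficients. Maps are composed from right to left. The trivial group has derived length $0$. Implied constants may depend on $\Sigma$ and on the system of Definition 4.

**Definition 1.** Let $\Psi=(\psi_n)$, where $\psi_n$ is a permutation of $\{1,\dots,n\}$. We say that $\Psi$ *reads* position $i$ at time $\psi_n(i)$. The word $\Psi^{-1}(w)$ lists the letters of $w$ in this order. A language $L$ is *$(\Psi,s)$-regular* if $\Psi^{-1}(L)$ is accepted by a DFA with at most $s$ states. The class $\Psi(\mathrm{REG})$ consists of the languages that are $(\Psi,s)$-regular for some $s$.

A *cut* of a permutation $\pi$ of $\{1,\dots,n\}$ is a set $X=\{i\mid\pi(i)\le t\}$, where $0\le t\le n$. The matrix $M_X(L)$ has a row for each assignment of letters to $X$ and a column for each assignment to the other positions. An entry is $1$ if the combined word lies in $L$, and $0$ otherwise. Let $\mathrm{rk}_\pi(L)$ be the largest rank over $\mathrm{GF}(2)$ of $M_X(L)$ for a cut $X$ of $\pi$.

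A DFA that decides $L$ on words of length $n$, read in the order $\pi$, needs a state for each distinct row of $M_X(L)$. It therefore has at least $\mathrm{rk}_\pi(L)$ states. The rank also bounds the dimension of a multiplicity automaton over $\mathrm{GF}(2)$ from below.

**Definition 2.** A *fold* is a decreasing PL homeomorphism $\sigma$ of $[0,1]$ with $\sigma^2=\mathrm{id}$. Its fixed point is its *centre*. Put $\tau(x)=1-|x-\sigma x|$. A family $\Psi$ *follows* $\sigma$ if $|\psi_n(i)-n\tau(i/n)|$ is bounded independently of $n$ and $i$.

Such a family reads from the outside inwards, and reaches the relative positions $x$ and $\sigma x$ at about the same time.

*Example 3.* For $p,q\ge1$, let $\Psi_{p,q}$ repeatedly read the $p$ leftmost and the $q$ rightmost unread letters. When fewer than $p+q$ remain, it reads these from left to right.

Consider the universal grammar of [11, Definition 11]. Its rules are $S\to uSv$ for $|u|=p$, $|v|=q$, and $S\to w$ for $|w|<p+q$. The control word of a word $w$ is $\Psi_{p,q}^{-1}(w)$ cut into blocks. Thus $\Psi_{p,q}(\mathrm{REG})$ is the class of linear languages obtained from this grammar with regular control sets. The two kinds of DFAs have the same size up to a constant factor.

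Let $\rho=q/p$ and $z_\rho=1/(1+\rho)$. A position $i\le nz_\rho$ is read at time $(1+\rho)i+O(1)$, and any other position at time $(1+1/\rho)(n-i)+O(1)$. Hence $\Psi_{p,q}$ follows the fold

$$\omega_\rho(x)=\begin{cases}1-\rho x,& x\le z_\rho,\\ (1-x)/\rho,& x\ge z_\rho.\end{cases}$$

**Definition 4.** A *system* consists of families $\Psi_1,\dots,\Psi_r$ following folds $\sigma_1,\dots,\sigma_r$. A *target of size $s$* is a Boolean combination of languages $L_1,\dots,L_r$, where $L_j$ is $(\Psi_j,s)$-regular.

Let $\hat\Gamma$ be the group generated by the folds, and $\Gamma$ its subgroup of increasing maps. The *depth* $d$ of the system is the derived length of $\Gamma$, with $d=\infty$ if $\Gamma$ is not solvable.

The maps $\sigma_j\sigma_1$ generate $\Gamma$, and $\hat\Gamma=\Gamma\cup\Gamma\sigma_1$. From now on, a system is fixed.

**Lemma 5.** *There is a constant $C$ with the following property. Let $x=i/n$, $x'=i'/n$ and $\delta=\min\{|x-x'|,|\sigma_jx-x'|\}$. Then the times at which $\Psi_j$ reads $i$ and $i'$ differ by at least $n\delta-C$ and by at most $C(n\delta+1)$.*

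*Proof.* The function $\tau$ of $\sigma_j$ is Lipschitz and satisfies $\tau\sigma_j=\tau$. Its slopes are at least $1$ to the left of the centre, and at most $-1$ to the right. One of $x$ and $\sigma_jx$ lies on the same side as $x'$. Hence $\delta\le|\tau(x)-\tau(x')|=O(\delta)$, and Definition 2 gives the claim. □

## 3 Orbits of Solvable Groups

An *orbital* of a map, or of a group, is a connected component of the set of points that it moves. We need the following facts from [8, Theorem 3.2 and Lemma 2.10]. The second originates in [7].

**Theorem 6.** *Let $G$ be a finitely generated group of increasing PL homeomorphisms of a compact interval.*

1. *$G$ is solvable if and only if any two orbitals of elements of $G$ are nested or disjoint.*
2. *Let $G$ be solvable with a single orbital $(a,b)$. Let $N$ be the normal subgroup of elements that are the identity near both $a$ and $b$. Then $G=\langle c\rangle N$ for some $c\in G$ with $cx>x$ on $(a,b)$.*

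The cited lemma also requires an element that is nontrivial near an end. Finite generation guarantees this. In part 2, the slope of $c$ is greater than $1$ at $a$ and less than $1$ at $b$. Therefore:

$$\text{the slope of } g\in G \text{ at either end determines the } k \text{ with } g\in c^kN. \tag{1}$$

The next lemma is a form of the wreath product description in [7]. We prove the version that we need.

**Lemma 7.** *In Theorem 6(2), let $G$ have derived length $d$, and let $F$ be the set of points of $(a,b)$ fixed by $N$. Then $F$ is $G$-invariant and contains a rational point. For every $y\in F$, the restriction $H$ of $N$ to $[y,cy]$ is finitely generated and has derived length $d-1$.*

*Proof.* Invariance follows from normality. Suppose that $F$ is empty, and take $x\in(a,b)$. Finitely many orbitals of elements of $N$ cover $[x,cx]$. They are nested or disjoint, so one of them, say $(u,v)$, contains this interval. Then $(cu,cv)$ is an orbital of a conjugate element, and $u<cu<v<cv$. This contradicts Theorem 6(1).

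Write each generator of $G$ as $c^kh$ with $h\in N$. The conjugates $c^ihc^{-i}$ of these finitely many $h$ generate $N$. Only finitely many of the conjugates move points of a given compact subinterval of $(a,b)$. Hence $H$ is finitely generated. Also, $F$ is locally a finite union of closed intervals with rational endpoints, so it contains a rational point.

The intervals $c^i[y,cy]$ cover $(a,b)$. Thus $N$ embeds in a direct power of $H$. Since $[G,G]\subseteq N$, the derived length of $H$ is at least $d-1$.

Conversely, let $h\in N$. For large $i$, the commutator $hc^ih^{-1}c^{-i}$ agrees with $h$ on $[y,cy]$. So $H$ is a quotient of $[G,G]$, and its derived length is at most $d-1$. □

**Lemma 8.** *Let $G$ be a finitely generated group of increasing PL homeomorphisms of a compact interval with rational endpoints. Suppose that $G$ has derived length $d<\infty$.*

1. *Some finite union $D$ of intervals and points meets every orbit exactly once. For rational $x$, the point $\varphi(x)\in D\cap Gx$ is computable in polynomial time.*
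2. *For $\delta\le1/2$, every orbit can be covered by $O(\log^d(1/\delta))$ intervals of length $\delta$. The constant does not depend on the orbit.*
3. *There are an open interval $J$ and $c_1,\dots,c_d\in G$ such that the intervals $c_1^{i_1}\cdots c_d^{i_d}J$, for $(i_1,\dots,i_d)\in\mathbb Z^d$, are pairwise disjoint.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. The common fixed points of $G$ form a finite union of intervals and points, which we put into $D$. There remain finitely many orbitals $(a,b)$.

Apply Lemma 7 to the restriction of $G$ to each $[a,b]$, with $y$ rational. Every orbit in $(a,b)$ meets $[y,cy)$, and for $x\in[y,cy)$ we have

$$Gx=\bigcup_{i\in\mathbb Z}c^i(Hx),\qquad Gx\cap[y,cy)=Hx.$$

By the slopes of $c$ at the ends, there is $t=O(\log(1/\delta))$ such that $c^{-t}y$ and $c^ty$ are within $\delta$ of $a$ and $b$, respectively.

1. Add to $D$ the set provided for $H$, without the point $cy$. A rational $x\in(a,b)$ with $\ell$ bits has distance $2^{-O(\ell)}$ or more from both ends. So $O(\ell)$ applications of $c^{\pm1}$ move it into $[y,cy)$. The result has $O(\ell)$ bits, and we continue with the algorithm for $H$.

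2. Two intervals of length $\delta$ cover all $c^i(Hx)$ with $|i|>t$. For $|i|\le t$, the map $c^i$ has Lipschitz constant $\delta^{-O(1)}$. Applying the induction hypothesis at a scale $\delta^{O(1)}$ covers $c^i(Hx)$ by $O(\log^{d-1}(1/\delta))$ intervals of length $\delta$. Now sum over $i$.

3. The group $G$ embeds in the product of its restrictions to the orbitals, so one restriction has derived length $d$. For this orbital, put $c_1=c$. Take $J\subseteq(y,cy)$ and the other $d-1$ elements from the induction hypothesis for $H$, and lift these elements to $G$. □

**Lemma 9.** *Let the system have depth $d\ge1$. There are an open interval $J\subseteq(0,1)$ and a finite set $A\subseteq\Gamma$ such that, for every $t\ge1$, some finite $Q\subseteq\Gamma$ containing the identity has these properties:*

1. *The intervals $gJ$, for $g\in Q$, are pairwise disjoint.*
2. *Each $g\in Q$ is a product $a_\ell\cdots a_1$ of $\ell\le t$ elements of $A$, with all $a_i\cdots a_1$ in $Q$.*
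3. *$|Q|\ge(t/d)^d$ if $d<\infty$, and $|Q|\ge2^t$ if $d=\infty$.*

*Proof.* For $d<\infty$, use Lemma 8(3) with all exponents between $0$ and $t/d$.

For $d=\infty$, Theorem 6(1) gives elements with orbitals $(a,v)$ and $(u,b)$, where $a<u<v<b$. Let $I=[u,v]$, and let $J$ be its open middle third. A suitable positive or negative power $f_1$ of the first element maps $I$ into the part of $I$ to the right of $J$. A suitable power $f_0$ of the second maps $I$ into the part to the left of $J$.

Let $Q$ consist of the products of at most $t$ factors from $A=\{f_0,f_1\}$. Given two different sequences of factors, cancel their common leftmost factors. Then either one sequence is empty or their leftmost factors differ. In both cases, the images of $J$ are disjoint. □

## 4 Permutation Families for Learning Several Rates

A *$j$-crossing* of a set $X$ of positions is a pair of positions, read consecutively by $\Psi_j$, of which exactly one lies in $X$. To obtain few crossings for all $j$ at once, we read the word orbit by orbit.

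**Lemma 10.** *If $d<\infty$, there is a family $\Pi=(\pi_n)$, computable in time polynomial in $n$, such that every cut of $\pi_n$ has $O(\log^d n)$ crossings.*

*Proof.* Take $D$ and $\varphi$ from Lemma 8 for $\Gamma$, and put

$$\kappa(x)=\min\{\varphi(x),\varphi(\sigma_1x)\}.$$

This is the least point of $D\cap\hat\Gamma x$. Let $\pi_n$ read the positions $i$ in increasing order of $\kappa(i/n)$, breaking ties by $i$.

Let $X$ be a nonempty cut, and let $\theta$ be the largest value of $\kappa(i/n)$ on $X$. The set

$$Y=\{x\mid\kappa(x)\le\theta\}=\bigcup_{g\in\hat\Gamma}g\bigl(D\cap[0,\theta]\bigr)$$

is $\hat\Gamma$-invariant. Let $Z$ be the union of the $\hat\Gamma$-orbits of $\theta$ and of the endpoints of the components of $D$. Then $Y$ is a union of intervals, possibly single points, whose endpoints lie in $Z$. Moreover, $Z$ consists of a bounded number of $\Gamma$-orbits.

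Consider a $j$-crossing with $i\in X$ and $i'\notin X$, and put $x=i/n$, $x'=i'/n$. By Lemma 5, some $y\in\{x,\sigma_jx\}\subseteq Y$ is within $(C+1)/n$ of $x'$. If $\kappa(x')=\theta$, then $x'\in Z$. Otherwise $x'\notin Y$, so one of the above intervals containing $y$ has an endpoint between $y$ and $x'$. In both cases, $x'$ is within $(C+1)/n$ of $Z$.

By Lemma 8(2) with $\delta=1/n$, there are $O(\log^d n)$ such positions $i'$. Each belongs to at most $2r$ crossings. □

We use the algorithm of Beimel et al. [5]. It learns any function $f:\Sigma^*\to\mathrm{GF}(2)$ whose Hankel matrix $(f(uv))_{u,v}$ has finite rank $h$, using membership and equivalence queries. Its hypotheses are multiplicity automata of dimension at most $h$. Its time is polynomial in $h$, $|\Sigma|$ and the length of the longest counterexample.

**Theorem 11.** *Let $d<\infty$. Every target $L$ of size $s$ satisfies $\mathrm{rk}_{\pi_n}(L)\le s^{O(\log^d n)}$. The targets can be learned deterministically in time $n^{O(1)}s^{O(\log^d n)}$, which is $s^{O(\log^d n)}$ for $d\ge1$.*

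*Proof.* Let $X$ be a cut with $e$ crossings, counted separately for each $j$. The *record* of a word lists the state of the $j$-th DFA at each $j$-crossing, together with the last states of all $r$ DFAs. There are at most $s^{e+r}$ records, and the record determines membership in $L$.

The $j$-crossings divide the reading order of $\Psi_j$ into stretches lying wholly inside or wholly outside $X$. A word has a given record exactly when each stretch leads from its prescribed first state to its prescribed last state. This is the conjunction of a condition on the letters in $X$ and a condition on the other letters. Hence $M_X(L)$ is a sum of at most $s^{e+r}$ matrices of rank one. Lemma 10 now gives the first claim.

The Hankel matrix of $\Pi^{-1}(L\cap\Sigma^n)$ consists of the blocks $M_X(L)$ for the $n+1$ cuts, and zeros elsewhere. Its rank is at most $(n+1)s^{O(\log^d n)}$. Run the algorithm of [5] on this language. Membership queries of length $n$ are translated through $\Pi$, and all others are answered negatively.

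Given a hypothesis of dimension $h$, first test whether it is nonzero on a word of length different from $n$. This is the usual polynomial-time zero test for its product with a DFA of $n+2$ states. If the product is nonzero, the test yields a counterexample of length below $(n+2)h$. Otherwise, convert the hypothesis and $\pi_n$ into a circuit and ask the teacher. □

## 5 Lower Bounds

Throughout this section, $1\le d\le\infty$. Two positions are *$\ell$-linked* if some $\Psi_j$ reads them at most $\ell$ steps apart. A set of positions is *$\ell$-connected* if it induces a connected graph under this relation. Small automata can force all letters in such a set to agree. The next lemma provides many disjoint sets of this kind through prescribed positions.

**Lemma 12.** *There are a positive integer $C_1$ and integers $k=k(n)\le n^{1/4}$, with*

$$k=\Omega(\log^d n)\ \text{ if }d<\infty,\qquad k=n^{\Omega(1)}\ \text{ if }d=\infty,$$

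*such that the following holds for all large $n$ and all integers $1\le b\le\log n$. There is a set $P$ of $\lfloor\sqrt n\rfloor$ positions, called ports, such that any $m\le kb$ disjoint sets $P_1,\dots,P_m\subseteq P$ extend to disjoint nonempty $C_1b$-connected sets $V_\mu\supseteq P_\mu$.*

*Proof.* Take $J$ and $A$ from Lemma 9. Write each element of $A$ as a product of folds. Let $U$ be the finite set of all right segments of these products, including the identity.

The slopes of the folds are bounded away from zero. So we can fix $\eta>0$ and take $Q$ for $t=\lfloor\eta\log n\rfloor$ such that, for large $n$,

$$|ugx-ugx'|\ge n^{-1/4}|x-x'|\qquad(u\in U,\ g\in Q,\ x,x'\in[0,1]). \tag{2}$$

Put $k=\min\{|Q|,\lfloor n^{1/4}\rfloor\}$ and $R=\lfloor\sqrt n\rfloor$. Choose points $y_1,\dots,y_R$ dividing $J$ into equal parts. Assign to each $\mu\le kb$ an element $g_\mu\in Q$, using each element at most $b$ times.

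Let $B=2b+2|U|$. Divide the positions into consecutive blocks of between $B$ and $2B$ positions. We identify a block $\{i+1,\dots,i'\}$ with the *cell* $(i/n,i'/n]$. Define two kinds of sets of cells:

- *Row $\mu$* consists of the cells meeting $g_\mu J$.
- *Column $e$* consists of the cells containing a point $ugy_e$ with $u\in U$ and $g\in Q$.

Cells have length $O((\log n)/n)$. By (2), the images of $y_1,\dots,y_R$ under one map $ug$ are $\Omega(n^{-3/4})$ apart. For fixed $u$, the intervals $ugJ$ are therefore longer than any cell, and they are disjoint. A cell meets at most two of them, and contains at most one point $ugy_e$ from each.

It follows that a cell belongs to at most $2b$ rows and at most $2|U|$ columns. We can thus give each row and each column a position of its own in every one of its cells. From now on, rows and columns denote these pairwise disjoint sets of positions. The port of column $e$ is its position in the cell of $y_e$.

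Suppose that two cells are equal, are neighbours, or contain points $y$ and $\sigma_jy$, respectively. By Lemma 5, each position of one is $O(B)$-linked to each position of the other. Choose $C_1$ so that this bound is at most $C_1b$.

Each row is then $C_1b$-connected, because $g_\mu J$ is an interval. So is each column: by Lemma 9(2), each of its defining points is reached from $y_e$ by applying one fold at a time, passing only through defining points. Finally, row $\mu$ is linked to column $e$ in the cell of $g_\mu y_e$.

Let $V_\mu$ be the union of row $\mu$ and the columns whose ports lie in $P_\mu$. □

Given such sets and $x\in\{0,1\}^m$, let $w_x$ be the word of length $n$ with letter $x_\mu$ on $V_\mu$ and $0$ elsewhere. Let $E_j$ consist of the binary words of length $n$ that satisfy two conditions:

- All positions outside the sets $V_\mu$ carry $0$.
- Two positions of the same $V_\mu$ carry the same letter whenever $\Psi_j$ reads them at most $C_1b$ steps apart.

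By connectedness,

$$E_1\cap\dots\cap E_r=\{w_x\mid x\in\{0,1\}^m\}. \tag{3}$$

A DFA for $\Psi_j^{-1}(E_j)$ only has to count steps and remember the last $C_1b$ letters. Unless stated otherwise, we take $b=\lfloor(\log n)/(2C_1)\rfloor$. Then $O(n^{3/2})$ states suffice.

### 5.1 Arbitrary Permutations

**Theorem 13.** *Let $k=k(n)$ be as in Lemma 12.*

1. *For all large $n$ and every permutation $\pi$ of $\{1,\dots,n\}$, there is a binary target $L$ of size $n^2$ with $\mathrm{rk}_\pi(L)\ge n^{\Omega(k)}$.*
2. *Over a suitable fixed alphabet, there is a single target $L$ with $\mathrm{rk}_\pi(L)\ge2^k-1$ for all large $n$ and all permutations $\pi$ of $\{1,\dots,n\}$.*

*In both parts, the target can be chosen to be an intersection, and it can be chosen to be a union.*

*Proof.* 1. Put $m=kb$. For large $n$, there are at least $2m$ ports. Choose a cut $X$ of $\pi$ containing exactly $m$ of them. Choose disjoint pairs $P_1,\dots,P_m$ of ports, each with one port inside $X$ and one outside. Let $L$ be the intersection (3).

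The word that agrees with $w_x$ on $X$ and with $w_{x'}$ elsewhere belongs to $L$ exactly when $x=x'$. So $M_X(L)$ contains an identity matrix of order $2^{kb}=n^{\Omega(k)}$.

2. We write the equality tests into the word. A letter now consists of a bit and a set of flags from $\{1,\dots,r\}\times\{1,\dots,C_1\}$. The language $L_j$ requires that a letter with flag $(j,\nu)$ have the same bit as the letter read $\nu$ steps earlier by $\Psi_j$, if there is one. Then $L_j\in\Psi_j(\mathrm{REG})$. Put $L=\bigcap_jL_j$, which does not depend on $n$ or $\pi$.

Given $n$ and $\pi$, repeat the first argument with $b=1$. Add to every $w_x$ exactly the flags expressing the equality tests of $E_1,\dots,E_r$. These flags do not depend on $x$, so we obtain an identity submatrix of order $2^k$.

Complementing all $r$ languages turns an intersection into its complementary union. This preserves the size and changes each rank by at most one. □

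For finite $d$, both parts match Theorem 11 up to a constant factor in the exponent. Thus no family of permutations, computable or not, improves the order of that exponent.

### 5.2 Arbitrary Learners

**Definition 14.** *Assumption PRF* states that there is $0<\varepsilon\le1$ and, for every $\ell$, a distribution of functions $\{0,1\}^\ell\to\{0,1\}$ with these properties:

1. Every function in its support has a circuit of fan-in two and depth $O(\log\ell)$.
2. For large $\ell$, no oracle circuit of size at most $2^{\ell^\varepsilon}$ distinguishes the distribution from a uniformly random function with advantage at least $1/2$.

The construction of Naor and Reingold [14] gives such functions if, for example, factoring Blum integers is subexponentially hard for circuits.

**Theorem 15.** *Under Assumption PRF, the time of every learner for the binary targets of the system satisfies*

$$T(n^2,n)\ge n^{\Omega(\log^d n)}\ \text{ if }1\le d<\infty,\qquad T(n^2,n)\ge2^{n^{\Omega(1)}}\ \text{ if }d=\infty.$$

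*This holds even if all targets are intersections, or if all are unions.*

*Proof.* By complementation, it suffices to treat intersections. Let $f$ be a function from the distribution, with all but its first $m$ inputs set to zero.

Barrington's theorem [4] converts a circuit of depth $O(\log\ell)$ into an oblivious branching program of width five and length $\ell^{O(1)}$. Replace each instruction by a sweep through all $m$ variables that ignores those not needed. This gives a program for $f$ of width five and length at most $\ell^a$, for a constant integer $a$. It reads the variables cyclically, so its reading order does not depend on $f$.

For large $n$, put

$$\ell=\lfloor n^{1/(2a)}\rfloor,\qquad m=\min\{kb,\lfloor\ell^{\varepsilon/2}\rfloor\}.$$

Distribute the ports cyclically among $P_1,\dots,P_m$, in the order in which $\Psi_1$ reads them. The resulting words $w_x$ do not depend on $f$. Let the DFA for $E_1$ also run the branching program on the letters at the ports, and require that it accept. This multiplies the number of states by five. By (3),

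$$W_f=\{w_x\mid f(x)=1\}$$

is an intersection target of size at most $n^2$.

Suppose that $T(n^2,n)\le2^{m/2}$. Given an oracle for an arbitrary $f:\{0,1\}^m\to\{0,1\}$, simulate the learner for $\lfloor2^{m/2}\rfloor$ steps as follows.

- Answer a membership query $w_x$ by $f(x)$. Answer all other membership queries negatively.
- For a proposed circuit, choose $m$ arguments $x$ on which the oracle has not yet been called. Compare $f(x)$ with the value of the circuit on $w_x$. If some comparison fails, return that $w_x$. Otherwise, stop and accept.
- Reject if the simulation ends without acceptance.

There are at most $m2^{m/2}\le2^m$ oracle calls, so fresh arguments are always available.

If $f$ comes from the distribution, all answers given are those of a correct teacher for $W_f$. A correct proposal causes acceptance, so we accept with probability at least $2/3$. If $f$ is uniformly random, each proposal passes with probability $2^{-m}$. We then accept with probability at most $2^{-m/2}$.

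After fixing its random choices, the simulation is an oracle circuit with advantage at least $1/2$. Its size is $n^{O(1)}2^{O(m)}\le2^{\ell^\varepsilon}$. For large $n$, this contradicts the assumption.

Hence $T(n^2,n)>2^{m/2}$. Finally, $m=\Omega(\log^{d+1}n)$ for finite $d$, and $m=n^{\Omega(1)}$ for $d=\infty$. □

Security against circuits of polynomial size already excludes polynomial-time learning. To see this, run the same proof with $m$ a sufficiently large constant multiple of $\log n$.

## 6 Putting the Rates Together

We return to Example 3. The depth of a system of families $\Psi_{p,q}$ depends only on its set $S$ of rates.

**Theorem 16.** *Let $S$ be a finite nonempty set of positive rationals. In the following list, $\lambda>1$ is rational. The depth of $S$ is given by the first case that applies:*

- *It is $0$ if $|S|=1$.*
- *It is $1$ if $|S|=2$ or $S=\{\lambda^{-1},1,\lambda\}$.*
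- *It is $2$ if $S=\{\alpha,\alpha\lambda,\alpha\lambda^2\}$ or $S\subseteq\{\lambda^{-2},\lambda^{-1},1,\lambda,\lambda^2\}$.*
- *It is $\infty$ otherwise.*

*Proof.* Direct substitution gives $\omega_{1/\rho}=\omega_1\omega_\rho\omega_1$. For $\alpha<\beta$, it also gives

$$\omega_\beta\omega_\alpha x=\frac\alpha\beta\,x\quad(x\le z_\alpha),\qquad 1-\omega_\alpha\omega_\beta x=\frac\alpha\beta\,(1-x)\quad(x\ge z_\beta). \tag{4}$$

Since $z_\beta<z_\alpha$, the map $\omega_\beta\omega_\alpha$ has no fixed point in $(0,1)$. The group $\Gamma$ is trivial for one rate and infinite cyclic for two.

*The listed sets have depth at most two.* Let $S=\{\alpha,\beta,\gamma\}$ with $\beta=\alpha\lambda$ and $\gamma=\beta\lambda$. Put

$$f=\omega_\beta\omega_\alpha,\qquad g=\omega_\gamma\omega_\beta,\qquad h=gf^{-1}.$$

By (4), $f=g$ on $[0,z_\beta]$ and $f^{-1}=g^{-1}$ on $[z_\beta,1]$. So $h$ moves only points of $(fz_\beta,z_\beta)$. Its conjugates by powers of $f$ therefore move disjoint sets. They generate an abelian normal subgroup of $\Gamma=\langle f,h\rangle$ with cyclic quotient. The depth is $1$ if $h$ is the identity. Otherwise $h$ does not commute with $f$, and the depth is $2$.

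If $\beta=1$, then $\omega_\gamma=\omega_\beta\omega_\alpha\omega_\beta$, so $g=f$. If $\beta\ne1$, then $g$ changes slope at $z_\beta$ and $f$ does not, so $g\ne f$. This settles geometric triples.

The set $\{\lambda^{-2},\dots,\lambda^2\}$ defines the same group as $\{1,\lambda,\lambda^2\}$. Hence its subsets have depth at most $2$.

*There are no further solvable cases.* Let $|S|\ge3$, and let $\Gamma$ be solvable. Its only orbital is $(0,1)$. Take $c$, $N$ and $F$ from Section 3, and let $\lambda$ be the slope of $c$ at $0$. Put $\alpha=\min S$, $\beta=\max S$ and $\omega=\omega_\alpha$.

By (4), the generator $\omega\omega_\rho$ has slope $\rho/\alpha$ at $0$ and the reciprocal slope at $1$. Thus $c$ has slope $1/\lambda$ at $1$. Each rate has the form $\rho=\alpha\lambda^k$, with $\omega\omega_\rho\in c^kN$. Write $\beta=\alpha\lambda^K$, so that $K\ge2$.

If $K=2$, then $S$ is a geometric triple. It remains to show that $K\ge3$ implies both $d\ge2$ and $S\subseteq\{\lambda^{-2},\dots,\lambda^2\}$.

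Every fold normalizes $N$, and hence preserves $F$. By (1), $\omega c\omega\in c^{-1}N$. Therefore,

$$\omega c=c^{-1}\omega\quad\text{and}\quad\omega_{\alpha\lambda^k}=c^{-k}\omega\quad\text{on }F,\qquad\text{for }\alpha\lambda^k\in S. \tag{5}$$

We claim that, for $x\in F$,

$$cx\le z_\alpha\ \Longrightarrow\ cx=\lambda x,\qquad x\ge z_\beta\ \Longrightarrow\ 1-cx=(1-x)/\lambda. \tag{6}$$

Indeed, $\omega_\beta\omega$ commutes with $c$ on $F$, and acts on $[0,z_\alpha]$ as multiplication by $\lambda^{-K}$. If $cx\le z_\alpha$, it follows that $c(\lambda^{-Ki}x)=\lambda^{-Ki}cx$ for all $i\ge0$. For large $i$, the left side equals $\lambda^{1-Ki}x$. This proves the first implication. The second follows in the same way from $\omega\omega_\beta$ on $[z_\beta,1]$.

Define the *index* of $x\in F$ by

$$\iota(x)=\begin{cases}j,&\text{if }\omega x=c^jx,\\ j+\tfrac12,&\text{if }c^jx<\omega x<c^{j+1}x.\end{cases}$$

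By (5), $\iota(cx)=\iota(x)-2$ and $\iota(\omega x)=-\iota(x)$. Also, $x\ge z_\beta$ is equivalent to $\omega_\beta x\le x$, and hence to $\iota(x)\le K$. Similarly, $cx\le z_\alpha$ is equivalent to $\iota(x)\ge2$. When both conditions hold, the two equations in (6) determine $x$:

$$2\le\iota(x)\le K\ \Longrightarrow\ x=u,\qquad\text{where }u=\frac1{1+\lambda}. \tag{7}$$

The indices on the $\hat\Gamma$-orbit of $x$ are $\pm\iota(x)+2\mathbb Z$. They include one of $2$, $5/2$ and $3$. As $K\ge3$, (7) shows that

$$F=\{c^iu,\ c^i\omega u\mid i\in\mathbb Z\},\qquad\iota(u)\in\{2,\tfrac52,3\}.$$

Thus $F$ has no accumulation point in $(0,1)$. In particular, the groups $H$ of Lemma 7 are nontrivial, so $d\ge2$.

Suppose that $\iota(u)=j\in\{2,3\}$. The point $c^{-1}u$ has index $j+2$, so (7) gives $K\le j+1$. By (6),

$$\alpha u=1-\omega u=1-c^ju=\lambda^{-j}(1-u)=\lambda^{1-j}u.$$

Hence $\alpha=\lambda^{1-j}\ge\lambda^{-2}$ and $\beta=\lambda^{1-j+K}\le\lambda^2$, as required.

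Finally, suppose that $\iota(u)=5/2$. Then no point of $F$ has an integer index. By (5), $F$ contains no centre of a fold of the system. The folds change slope only at their centres, and they preserve $F$. So every element of $\Gamma$ is affine near every point of $F$.

For $y\in F$, the restriction of $N$ to $[y,cy]$ is finitely generated and has $y$ as an isolated fixed point. Hence some $h\in N$ has slope different from $1$ at $y$. Since $h$ is the identity near $0$, there is a least $v\in F$ at which its slope differs from $1$. Let $v'$ be the predecessor of $v$ in $F$.

By Lemma 7, the restriction of $N$ to $[v',v]$ is finitely generated. It is solvable and has the single orbital $(v',v)$. But $h$ is the identity near $v'$ and not near $v$, contradicting (1). □

**Corollary 17.** *For Boolean combinations of linear languages with a fixed finite set of rates, the following bounds hold. The lower bounds are for $s=n^2$ and binary targets. They hold unconditionally for the worst-case rank under every family of permutations. Under Assumption PRF, they hold for the time of every learner.*

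| Rates | Upper bound on time and rank | Lower bound |
|---|---|---|
| one rate | $(ns)^{O(1)}$ | |
| two rates, or $\{\lambda^{-1},1,\lambda\}$ | $s^{O(\log n)}$ | $s^{\Omega(\log n)}$ |
| other geometric triples and other subsets of $\{\lambda^{-2},\dots,\lambda^2\}$ | $s^{O(\log^2n)}$ | $s^{\Omega(\log^2n)}$ |
| all remaining sets | $2^{O(n)}$ | $2^{n^{\Omega(1)}}$ |

*Proof.* Combine Theorems 11, 13, 15 and 16. For the last upper bound, ask all membership queries. □

*Example 18.* By Theorem 13(2), some union of an even linear language and a language of rate $2$ lies in $\Xi(\mathrm{REG})$ for no family $\Xi$. Applying the transfer theorem [11, Theorem 4] to classes of regular languages can therefore never reach this linear language. The sets $\{1,2,3\}$ and $\{1,2,8\}$, and all sets of six or more rates, belong to the last line of the table.

## 7 Conclusions

The permutation method extends to two rates, and to the exceptional sets of Theorem 16, at quasi-polynomial cost. For all other sets of several rates, every permutation leaves targets that require automata of size $2^{n^{\Omega(1)}}$. Under Assumption PRF, other learning methods face the same lower bounds.

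In the non-solvable case, we have not determined the exponent of $n$ in $2^{n^{\Theta(1)}}$. It would also be interesting to combine rates with the parallel grammars of [11, Definition 16], whose reading orders need not follow a fold.

## References

1. V. Amar and G. Putzolu. Generalizations of regular events. *Information and Control*, 8:56–63, 1965.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.
3. D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.
4. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164, 1989.
5. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.
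6. C. L. Berman. Circuit width, register allocation, and ordered binary decision diagrams. *IEEE Transactions on Computer-Aided Design*, 10:1059–1066, 1991.
7. C. Bleak. An algebraic classification of some solvable groups of homeomorphisms. *Journal of Algebra*, 319:1368–1397, 2008.
8. C. Bleak, T. Brough, and S. Hermiller. Determining solubility for finitely generated groups of PL homeomorphisms. *Transactions of the AMS*, 374, 2021. Numbering as in arXiv:1507.06908.
9. J. Bourgain and A. Yehudayoff. Expansion in SL₂(ℝ) and monotone expanders. *Geometric and Functional Analysis*, 23:1–41, 2013.
10. H. Fernau. Even linear simple matrix languages: formal language properties and grammatical inference. *Theoretical Computer Science*, 289:425–456, 2002.
11. H. Fernau and J. M. Sempere. Permutations and control sets for learning non-regular language families. In *ICGI 2000*, volume 1891 of *LNAI*, pages 75–88, 2000.
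12. J. Hromkovič. *Communication Complexity and Parallel Computing*. Berlin: Springer, 1997.
13. M. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.
14. M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.
15. L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467, 1990.
16. Y. Takada. Grammatical inference for even linear languages based on control sets. *Information Processing Letters*, 28:193–199, 1988.
17. L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
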